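# Decoder-Independent Identifiability and One-Shot Federated Aggregation for Generic Deep Matrix Factorization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Deep matrix factorization describes a $T\times N$ sensing map by entries $f(\theta,u_i,v_j)$. Time slots and subareas have codes of length $r$, and the decoder $f$ has $P$ shared trainable parameters. Such a map can have full rank, so low-rank theory does not say which readings determine it. We give conditions that hold for every real-analytic decoder, assuming exact readings and parameters outside a null set. If the bipartite graph of observed cells is $(10^4r^2+2)$-connected and has a matching of size $4P+2$, it determines the map locally. For two-tower decoders of any depth and width, it determines the map globally. The order $r^2$ is optimal. We then construct a one-shot federated protocol for arbitrary observation patterns that never uses the decoder. From the sum of the uploads, the server extracts, with high probability, readings that have the same completions as the pooled data. Up to logarithmic factors and the length of a reading, the upload size is $(r+\sqrt P)(T+N)$ for the local guarantee and $(r^2+P)(T+N)$ for the global two-tower guarantee. The first is optimal when $P=O(r^2)$.**

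***Index Terms*—Data completion, deep matrix factorization, federated learning, graph rigidity, sparse crowdsensing.**

## I. Introduction

Sparse mobile crowdsensing infers a city-wide map from readings at a few times and places. Wang et al. [1] proposed FLAMF, in which clients train deep matrix factorization models and a server averages their parameters as they arrive. The design presumes that sparse readings pin down a nonlinear model, and that little is lost when only combined uploads reach the server. Their analysis concerns privacy, convergence and cost, and leaves three questions open.

1) *Which readings determine a nonlinear map?* For rank-$r$ matrices, a highly connected observation pattern suffices [8]. A deep decoder can produce full-rank matrices even from scalar codes, so the requirement might grow with its width or depth.

2) *Can the decoder be learned from the same readings?* Its parameters couple all cells and may far outnumber the readings in any row or column.

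3) *Can a sum of short uploads replace the pooled data?* A client cannot tell which of its readings matter, because this depends on the other clients and on the decoder.

We answer these questions for exact readings, real-analytic decoders and almost every parameter value. Our contributions are as follows.

- Connectivity $10^4r^2$ and a matching of size $4P$ determine the map locally, whatever the decoder (Theorem 1). The decoder's size affects only the matching condition.
- For two-tower decoders, adding 2 to both thresholds gives global uniqueness (Theorem 2). Even for ordinary low-rank completion, this improves the $O(r^3)$ bound of [8] to the optimal order.
- One additive upload per client preserves the completions of any observation pattern, simultaneously for all decoders with given $r$ and $P$ (Theorem 3). The guarantee is local in general and, with a longer upload, global for two-tower decoders.

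Section II reviews related work and Section III defines the problem. Section IV presents the protocol. Section V contains the theorems and proofs, Section VI discusses tightness and limitations, and Section VII concludes.

## II. Related Work

### A. Identifiability in Data Completion

Deep factorization models appear in [2], [3]. The link between low-rank completion and graph rigidity is developed in [4], [5]. Lovász and Yemini [6] conjectured that highly connected graphs are rigid in $\mathbb R^d$. Krivelevich, Lew and Michaeli [9] proved this up to logarithmic factors, and Villányi [7] proved it in full.

The closest result to ours is due to Garamvölgyi, Jackson, Jordán and Villányi [8]. They show that connectivity $O(r^3)$ gives unique completion of generic rank-$r$ matrices, and that order $r^2$ is necessary. Abstract matroid families, polynomial measurements and variety models are studied in [10], [11] and [12], respectively. We know of no earlier connectivity bound that is uniform over analytic decoders.

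Lemma 1 plays the role of the double 1-extension in [8]. Lemma 2 combines the random ordering of [7] with a construction resembling the seeds of [8]. The global argument builds on Connelly's use of regular values [13] and Tanigawa's vertex deletion [14]. Lemma 4 adapts the coloring method of [9] and the layered sampling of [15].

### B. Additive Aggregation

Ahn, Guha and McGregor [16] recover a spanning forest from a linear sketch, which solves our aggregation problem for rank-one matrices. Later sketches handle spectral approximation [17] and vertex connectivity [18]. Our decoding routine adapts that of Kapralov et al. [17], whose bounds for general matrices need a known family of rows and depend on its condition number. Here the rows depend on an unspecified decoder and can be arbitrarily ill-conditioned. Lemmas 5 and 6 remove this obstacle. Lemma 5 is a minimal-set argument in the spirit of Mader [19], and the repeated halving of the data follows Karger [20].

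## III. Problem Definition

### A. Problem Description

The rows of the map are time slots and its columns are subareas. A *mask* is a set of cells, viewed as a bipartite graph on the rows and columns. Connectivity always means vertex connectivity. For a vertex set $W$, let $K_W$ be the set of all cells whose row and column lie in $W$.

Clients hold readings, each consisting of a cell and a $b$-bit value. Several clients may read the same cell. The pooled mask $\Omega$ is arbitrary but is fixed independently of the public randomness. Each client uploads one integer vector, and the server sees only the sum.

### B. Problem Formulation

*Definition 1 (Model).* A model is a real-analytic function $f:\Theta\times\mathcal U\times\mathcal V\to\mathbb R$, where $\Theta\subseteq\mathbb R^P$ and $\mathcal U,\mathcal V\subseteq\mathbb R^r$ are connected open sets and $r\ge1$. For $z=(\theta,u_1,\dots,u_T,v_1,\dots,v_N)$, put
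$$Y(z)_{ij}=f(\theta,u_i,v_j).$$
The case $P=0$ is a frozen decoder. The model is *two-tower* if $f=\langle g_1(\theta,u),g_2(\theta,v)\rangle$ for analytic maps $g_1,g_2$ into a space of any finite dimension.

Feedforward networks with sigmoid, tanh or softplus activations are models. All polynomial models are two-tower. So is the architecture of [2] with analytic activations and a linear output layer, whose weights form the codes $v_j$. Applying an injective activation to the output does not affect the following notions.

*Definition 2 (Determination).* A mask $H$ *determines* $\Omega$ at $z$ if every $\tilde z$ with $Y(\tilde z)=Y(z)$ on $H$ also has $Y(\tilde z)=Y(z)$ on $\Omega$. It *locally determines* $\Omega$ if this holds for all $\tilde z$ near $z$.

**Problem.** Find conditions under which a mask determines the whole map for every model. For an arbitrary $\Omega$, recover from the summed uploads a submask $H\subseteq\Omega$, with its readings, that determines $\Omega$.

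Throughout, $n$ is a sufficiently large public bound on $T+N$, $b$, the number of readings and the parameter $s$ below. Each $C$ is a sufficiently large absolute constant. "With high probability" means with failure probability at most $n^{-c}$, where $c$ can be raised by enlarging these constants.

## IV. Methodology

### A. Solid Masks

The protocol has one integer parameter $s\ge2$ and a purely combinatorial goal.

*Definition 3 (Solid graph).* A bipartite graph is *solid* if its minimum degree is at least $4s$ and
$$4s|Z|+e(A,B)>2s^2 \tag{1}$$
for every vertex partition $(A,Z,B)$ with $|A|,|B|\ge2s$. Here $e(A,B)$ counts the edges between $A$ and $B$.

A mask is *closed* if all its solid induced subgraphs are complete bipartite. Adding edges preserves solidity, so intersections of closed masks are closed. Let $\operatorname{cl}(H)$ be the smallest closed mask containing $H$. The goal is to achieve $\Omega\subseteq\operatorname{cl}(H)$.

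### B. Client Upload

Set $J=\lceil2\log_2n\rceil+2$, $\ell_0=\lceil\log_2 2J\rceil$ and $\ell_1=\lceil\log_2n\rceil$. Then choose, in this order,
$$\gamma=1/(C\log n),\quad t=\lceil C\log n\rceil,\quad D=\lceil Ct^4\log n\rceil,\quad m=\lceil C\log^3n\rceil.$$
A client gives each reading a random tag from $[n^4]$. A cell with a tag is a *record*. The following public random choices are independent.

- Each vertex $w$ receives a uniform color $\chi(w)\in[s]$ and a uniform vector $p_w\in\{\pm1\}^D$.
- Each possible record $e$ receives a uniform vector $\pi_e\in\{\pm1\}^m$.
- There are $\lceil3\log_2n\rceil$ *stages*, each with $J$ *phases*. In every phase, each possible record receives an integer *level* $L(e)\ge0$ with $\Pr[L(e)\ge\ell]=2^{-\ell}$.

For a record $e$ at cell $(i,j)$, the vector $a_e$ has one block of length $D$ for each pair of a vertex and a color. It equals $p_j$ in block $(i,\chi(j))$, equals $-p_i$ in block $(j,\chi(i))$, and is zero elsewhere.

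All records enter the first stage. A record *advances* to the next stage if its level is at least $\ell_0$ in some phase of the current one. This has probability at most $1/2$.

For every stage, phase, $0\le\ell\le\ell_1$ and $0\le\beta\le b$, the client uploads
$$\sum_e\pi_ea_e^{\mathsf T}. \tag{2}$$
The sum runs over its records in that stage whose level is at least $\ell$ and whose $\beta$th bit is 1. Bit 0 is always 1. Since the uploads are simply added, their arrival order is irrelevant.

### C. Server Decoding

The server starts each stage with the projection $Q=I$ and with $\lambda=2Dn$. Each phase has three steps.

1) The *class* $\ell(e)$ of a possible record is the largest integer $\ell$, possibly $\infty$, with $\|Qa_e\|^2\le\gamma\lambda2^{-\ell}$. Classes below $\ell_0$ are replaced by 0.

2) For $\ell=0,\ell_0,\ell_0+1,\dots,\ell_1$ in turn, take the summed level-$\ell$ matrices. Subtract the contributions of records output earlier in the stage or found earlier in the phase, and call the results $\Sigma_\beta$. A possible record $e$ of class $\ell$ is *found* if
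$$\pi_e^{\mathsf T}\Sigma_0Qa_e>m\|Qa_e\|^2/2. \tag{3}$$
The same test on $\Sigma_\beta$ gives its $\beta$th bit.

3) Output the found records of class 0. Replace $Q$ by the orthogonal projection onto the vectors in its range that are orthogonal to $a_e$ for all other found records $e$. Halve $\lambda$.

The mask $H$ consists of the cells of all output records.

## V. Theoretical Analysis

We first prove local and global identifiability. We then treat solid masks and analyze the protocol.

### A. Local Identifiability

Call $z$ *generic* if every minor of the Jacobian of $z\mapsto Y(z)$ that is not identically zero is nonzero at $z$. Generic points form an open set of full measure. At all of them, the Jacobian rows of a mask $G$ have the same rank $\rho(G)$.

We say that $G$ *spans* $\Omega$ if $\rho(G\cup\Omega)=\rho(G)$. By the constant rank theorem, this is equivalent to $G$ locally determining $\Omega$ at a generic point.

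Fix a generic $z$ and suppress $\theta$. Put
$$E_1(u)=\operatorname{span}\{\nabla_uf(u,v):v\in\mathcal V\},\qquad E_2(v)=\operatorname{span}\{\nabla_vf(u,v):u\in\mathcal U\}.$$
Let $d_1,d_2\le r$ be their largest dimensions over all arguments, including $\theta$. By genericity, the gradients $\nabla_uf(u_i,v_j)$ at any $d_1$ columns $j$ form a basis of $E_1(u_i)$. The analogous statement holds for $E_2(v_j)$.

A *motion* of a vertex set $S$ consists of $\tau\in\mathbb R^P$, vectors $\xi_i\in E_1(u_i)$ for its rows, and vectors $\eta_j\in E_2(v_j)$ for its columns. Write
$$\mathcal R(u,\xi;v,\eta)=\langle\nabla_\theta f(u,v),\tau\rangle+\langle\nabla_uf(u,v),\xi\rangle+\langle\nabla_vf(u,v),\eta\rangle.$$
The motion is a *flex* of $G[S]$ if $\mathcal R(u_i,\xi_i;v_j,\eta_j)=0$ on every edge of $G[S]$. The flexes form a space of dimension
$$\varphi(S)=P+d_1|\mathrm{rows}(S)|+d_2|\mathrm{columns}(S)|-\rho(G[S]). \tag{4}$$
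Adding a vertex raises $\varphi$ by at most $r$. If the vertex has $r$ neighbors in $S$, restriction of flexes to $S$ is injective, so $\varphi$ does not rise.

**Lemma 1 (Extension).** Let $(i,j)\in G$ with $i,j\notin S$, and let $i$ and $j$ each have at least $r$ neighbors in $S$. Suppose that $\varphi(S\cup\{i,j\})=\varphi(S)$. Then for every flex of $G[S]$ there is a flex of the full $T\times N$ grid that has the same $\tau$ and agrees with it at all neighbors of $i$ and $j$ in $S$.

*Proof:* Replace $(u_i,v_j)$ by any nearby $(u,v)$. The point stays generic, so restriction is an injection between spaces of equal dimension. Hence the given flex extends to $i$ and $j$.

Choose $d_1$ neighbors of $i$ in $S$, and let the columns of $A(u)$ be the corresponding gradients $\nabla_uf$. Their equations force the extension at $i$ to be
$$\xi(u)=A(u)\big(A(u)^{\mathsf T}A(u)\big)^{-1}c(u),$$
where $c$ is analytic on $\mathcal U$. This formula makes sense on a dense open set, which by genericity contains every row code of $z$. Define $\eta(v)$ in the same way.

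For neighbors $j'\in S$ of $i$ and $i'\in S$ of $j$, we have
$$\mathcal R(u,\xi(u);v,\eta(v))=\mathcal R(u,\xi(u);v_{j'},\eta_{j'})=\mathcal R(u_{i'},\xi_{i'};v,\eta(v))=0$$
near $(u_i,v_j)$. After clearing denominators, analytic continuation gives these identities wherever $\xi$ and $\eta$ are defined.

By the first identity, evaluating $\xi$ and $\eta$ at the codes of $z$ gives a flex of the full grid. Subtracting the second identity from the first at $v=v_{j'}$ shows that $\eta(v_{j'})-\eta_{j'}$ is orthogonal to $E_2(v_{j'})$. It also lies in that space, so it is zero. The argument for $i'$ is symmetric. □

Set $k=10^4r^2$.

**Lemma 2 (Random ordering).** Let $G$ have minimum degree at least $k$. Let $M$ be a nonempty matching with $|M|\ge4P$ and vertex set $X$. Assume that every component of $G-X$ has at least $k$ neighbors in $X$, that all its rows have the same neighborhood in $G$, and that all its columns do too. Assign to each edge of $M$ at most two *witness* vertices other than its endpoints. Then some $(i,j)\in M$ and some set $S$ containing its witnesses satisfy the hypotheses of Lemma 1.

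*Proof:* Sample $X_0\subseteq X$ independently at rate $1/(100r)$. By Chernoff's bound, any fixed set of at least $k/2$ vertices of $X$ contains $r$ sampled vertices, except with probability at most $\delta=e^{-24r}$.

Starting from $X_0$, repeatedly add any vertex outside $X$ that has $r$ neighbors already present. The resulting set $S_0$ satisfies $\varphi(S_0)\le P+r|X_0|$.

Each component of $G-X$ lies in $S_0$ with probability at least $1-2\delta$. Indeed, at least $k/2$ of its neighbors in $X$ are on one side, say the rows. If $r$ of these are sampled, all its columns are added. Its rows, if any, have a common neighborhood containing either $r$ of these columns or $k/2$ vertices of $X$. So they are added too, except with further probability $\delta$.

A vertex of $X$ has either $k/2$ neighbors in $X$ or $r$ neighbors outside $X$. It therefore has $r$ neighbors in $S_0$ with probability at least $1-2r\delta$.

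Now take the edges of $M$ in uniformly random order and add their missing endpoints. Call an edge *ready* if both endpoints lie outside $X_0$, both have $r$ neighbors in $S_0$, and its witnesses are present at its turn. The at most two matching edges that contain its witnesses precede it with probability at least $1/3$. Hence it is ready with probability at least
$$1/3-1/50-4r\delta-4\delta>0.3.$$
If the lemma were false, every ready edge would lower $\varphi$ by at least 1. The expected final value of $\varphi$ would then be at most
$$P+|M|/50+4r^2\delta|M|-0.3|M|<0,$$
which is impossible. □

**Theorem 1 (Local identifiability).** Let $G$ be a $10^4r^2$-connected mask on a vertex set $W$, with a matching of size $4P$. For every model and every generic $z$, each flex of $G$ is the restriction of exactly one flex of the full grid. In particular, $G$ locally determines $K_W$.

*Proof:* We first show that a flex of $G$ with $\tau=0$ is a flex of $K_W$. For this we freeze $\theta$, so that $P=0$. Let $F\supseteq G$ consist of the cells of $K_W$ spanned by $G$.

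Call $(i,j)\in F$ *bad* if $i$ has a neighbor $j'$ and $j$ has a neighbor $i'$ in $F$ with $(i',j')\notin F$. Take such $i',j'$ as its witnesses. A connected bipartite graph without bad edges is complete. So suppose that $F$ has a bad edge, and let $M$ be a maximal matching of bad edges, with vertex set $X$.

No edge of $F-X$ is bad. Thus two rows of $F-X$ with a common neighbor in $F-X$ have the same neighborhood in $F$. It follows that all rows of a component have the same neighborhood, and likewise all columns.

A one-vertex component has at least $k$ neighbors in $X$. A larger component together with its neighbors induces a complete bipartite graph, which cannot be all of $F$. Its neighbors therefore form a vertex cut and number at least $k$.

Lemmas 2 and 1 now give a bad edge at whose witnesses every flex of $F$ agrees with a flex of the full grid. Hence $F$ spans $(i',j')$, a contradiction. So $F=K_W$.

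Return to general $P$, and apply Lemma 2 to a maximum matching of $G$, with no witnesses. All components are now single vertices. Given a flex of $G$, Lemma 1 supplies a flex of the full grid with the same $\tau$ that agrees with it on $r$ rows and $r$ columns. Their difference on $W$ has $\tau=0$, so it is a flex of $K_W$. It vanishes on $r$ rows and $r$ columns, and hence everywhere. The same observation proves uniqueness. □

### B. Global Identifiability

**Lemma 3 (Regular fibers).** Let $\Psi$ be an analytic map on a connected open subset of Euclidean space, and let $\mathcal N$ be a null set. For almost every $z$, every $\tilde z$ with $\Psi(\tilde z)=\Psi(z)$ has two properties.

1) Near $z$ and near $\tilde z$, the map $\Psi$ is a submersion onto the same germ of a submanifold.

2) The point $\tilde z$ is a limit of points of the same fiber outside $\mathcal N$.

*Proof:* Let $\kappa$ be the maximum rank of $\Psi$, which is attained almost everywhere. The case $\kappa=0$ is trivial. Cover the points of rank $\kappa$ by countably many open sets $O_l$, on each of which $\Psi$ is, in analytic coordinates, a projection onto an embedded $\kappa$-manifold $\mathcal M_l$. The following sets of values have zero $\kappa$-dimensional Hausdorff measure.

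- The images of points of rank below $\kappa$. This is Sard's theorem for smooth maps [21, Theorem 3.4.3].
- The points of $\mathcal M_l\cap\mathcal M_{l'}$ at which the two germs differ. Near such a point, the intersection is a proper analytic subset of $\mathcal M_l$.
- The points of $\mathcal M_l$ whose fiber in $O_l$ meets $\mathcal N$ in a set of positive fiber measure. This follows from Fubini's theorem.

The preimage of these values is null in each $O_l$. Every $z$ outside this preimage has both properties. □

**Theorem 2 (Global identifiability).** Let $G$ be a $(10^4r^2+2)$-connected mask on $W$, with a matching of size $4P+2$. For every two-tower model, $G$ determines $K_W$ at almost every $z$.

*Proof:* Take a generic $z$ that satisfies Lemma 3 for the maps $z\mapsto Y(z)|_F$ of all masks $F$, with $\mathcal N$ the nongeneric set. Let $Y(\tilde z)=Y(z)$ on $G$. By the second property and continuity, we may assume that $\tilde z$ is generic. Write $\tilde f=f(\tilde\theta,\cdot,\cdot)$.

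Let $F\supseteq G$ be the set of cells of $K_W$ where the two matrices agree. It suffices to show that $F$ has no bad edge.

Fix $(i,j)\in F$ and put $F'=F-i-j$. Theorem 1 applies to both graphs, so their flex spaces have equal dimension. By (4),
$$\rho(F)=\rho(F')+d_1+d_2.$$
In the common germ given by Lemma 3 for $F$, fix the coordinates of $F'$. This cuts out a manifold $\mathcal L$ of dimension $d_1+d_2$.

Varying only $(u_i,v_j)$ in $z$ gives a map into $\mathcal L$. It has rank $d_1+d_2$ even if the coordinate $(i,j)$ is omitted. Thus it is a submersion onto $\mathcal L$, and on $\mathcal L$ the coordinate $(i,j)$ is locally a function of the others. The same holds for $\tilde z$.

Call $u$ near $u_i$ and $\tilde u$ near $\tilde u_i$ *partners* if $f(u,v_{j'})=\tilde f(\tilde u,\tilde v_{j'})$ for all neighbors $j'\ne j$ of $i$. Define partners $v,\tilde v$ symmetrically. We have shown that all sufficiently close codes have partners, and that partners satisfy
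$$f(u,v)=\tilde f(\tilde u,\tilde v). \tag{5}$$

Let $i'\ne i$ be a neighbor of $j$, and let $j'\ne j$ be a neighbor of $i$. By analyticity, the values of $g_1$ on any nonempty open set span all its values. Hence
$$g_1(u_{i'})=\sum_l c_l\,g_1(u^l)$$
for finitely many $u^l$ near $u_i$, with partners $\tilde u^l$. For every $\tilde v$ near $\tilde v_j$, with partner $v$, equation (5) gives
$$\tilde f(\tilde u_{i'},\tilde v)=f(u_{i'},v)=\sum_lc_lf(u^l,v)=\sum_lc_l\tilde f(\tilde u^l,\tilde v).$$
The outer expressions are analytic in $\tilde v$, so they agree on all of $\mathcal V$. Taking $\tilde v=\tilde v_{j'}$ yields
$$\tilde f(\tilde u_{i'},\tilde v_{j'})=\sum_lc_lf(u^l,v_{j'})=f(u_{i'},v_{j'}).$$
Thus $(i',j')\in F$, and $(i,j)$ is not bad. □

### C. Identifiability on Solid Masks

The next lemma gives the shorter of our two upload sizes.

**Lemma 4.** If $s\ge C(r+\sqrt P)\log n$, every solid mask $G$ on $W$ spans $K_W$ in every model.

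*Proof:* Put $q=2r+\lceil\sqrt P\rceil$, and reserve any $q$ rows and $q$ columns of $W$ as a *base*. We first color the other vertices with $q+1$ colors so that two conditions hold. Every vertex of $W$ has a neighbor of every color, and the rows of any color together with the columns of any color induce a connected graph.

Color at random and fix a pair of colors. Its vertex set can be coupled to contain one sample of the nonbase vertices at rate $1/(2q+2)$, followed by $O(\log n)$ independent samples at rate $1/s$. With high probability, every vertex of $W$ has a neighbor in the first sample. Later vertices then create no new components.

Suppose the current set is disconnected, and fix a component. Let $Z$ contain the base and all vertices adjacent to both this component and another. Let $A$ contain the other vertices adjacent to this component, and let $B$ contain the rest. The component merges with another if the next sample contains a vertex of $Z$ or an edge between $A$ and $B$.

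If $|Z|\ge s/8$, then $Z$ has at least $s/16$ nonbase vertices, and the first event has probability at least $1/25$.

Otherwise $|A|,|B|\ge3s$ by the degree condition. Take a maximal set $M$ of edges between $A$ and $B$ with maximum degree at most $s$. If $|M|\le s^2/8$, at most $s/4$ vertices have degree $s$ in $M$, and moving them to $Z$ violates (1). So the number of sampled edges of $M$ has mean $\mu>1/8$. Its second moment is at most $\mu^2+3\mu$, so it is positive with probability at least $1/25$.

Each sample therefore multiplies the expected number of components beyond the first by at most $49/50$. A union bound over the color pairs gives the required coloring.

Next, a $(q+1)\times(q+1)$ block has more cells than its $P+2r(q+1)$ parameters. By symmetry, each of its cells is spanned by the others. Near any generic configuration of the block, each entry of a matrix in the image of the Jacobian is thus a linear combination of the other entries, with continuous coefficients.

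Choose $\theta$, the base codes, and one row code and one column code per color, jointly generic. Let $z^0$ give each nonbase vertex the code of its color. Suppose $G$ does not span $K_W$. Along generic points tending to $z^0$, choose unit-norm matrices on $K_W$ that lie in the image of the Jacobian and vanish on $G$. Let $\dot Y$ be a limit point. It satisfies the limiting relations on every block with no repeated row color or column color.

Apply these relations to the base together with a nonbase row $i$ and a nonbase column $j$. The coefficients depend only on the two colors. Within a color pair, $\dot Y_{ij}$ is therefore a function of $i$ plus a function of $j$. It vanishes on a connected spanning graph, so it vanishes on the whole pair. Hence $\dot Y$ is zero wherever both indices are outside the base.

Each base vertex has a neighbor of every color. Blocks through $q$ of these neighbors show that $\dot Y$ vanishes on cells with exactly one base index. One more application handles cells with two base indices. So $\dot Y=0$, a contradiction. □

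### D. Correctness and Cost of the Protocol

**Lemma 5 (Elimination).** Let $F$ be a closed mask on at least three vertices, two of which are designated as roots. There is a nonempty set $I$ of nonroots of one of two types.

1) The set $I$ is a single vertex of degree below $9s$.

2) There is a set $I^+$ of at most $s$ vertices outside $I$ such that $F[I\cup I^+]$ is complete bipartite. The *loose* edges, those from $I$ to vertices outside $I\cup I^+$, number at most $4s^2$ and form a graph of maximum degree below $4s$.

*Proof:* Assume all nonroots have degree at least $9s$. Let $d_I(w)$ count the neighbors of $w$ in $I$, and put
$$c(I)=\sum_{w\notin I}\min\{d_I(w),4s\}.$$
Choose a smallest set $I$ of nonroots with $|I|\ge s$ and $c(I)\le4s^2$. The set of all nonroots qualifies. If $|I|\le4s$, then $c(I)\ge5s|I|>4s^2$. Hence $|I|>4s$.

Let $I^+=\{w\notin I:d_I(w)\ge4s\}$. Then $|I^+|\le s$, and there are at most $4s^2$ loose edges. No vertex of $I$ has $4s$ loose edges, since removing it would not increase $c$. Consequently $F[I\cup I^+]$ has minimum degree at least $4s$.

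Let $(A,Z,B)$ partition $I\cup I^+$ with $|A|,|B|\ge2s$. Both $I\cap A$ and $I\cap B$ have at least $s$ vertices. Minimality gives the first inequality in
$$8s^2<c(I\cap A)+c(I\cap B)\le c(I)+8s|Z|+2e(A,B).$$
For the second, a vertex outside $I\cup I^+$ contributes at most its term in $c(I)$, and a vertex of $Z$ contributes at most $8s$. A vertex of $A$ contributes at most its term in $c(I)$, if any, plus its degree into $B$. The case of $B$ is symmetric.

Thus $F[I\cup I^+]$ is solid, and therefore complete. □

**Lemma 6 (Short separating vector).** Fix a closed mask $F$ and a cell $e=(i_0,j_0)\notin F$. With high probability over $\chi$ and the $p_w$, there is a vector $x$ with
$$\|x\|^2\le n,\qquad\langle a_e,x\rangle=\sqrt D,\qquad\langle a_{e'},x\rangle=0\ \text{ for all }e'\in F. \tag{6}$$

*Proof:* Induced subgraphs of $F$ are closed. Apply Lemma 5 repeatedly with roots $i_0,j_0$, deleting $I$ each time. We place the roots first and then these sets in reverse order.

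Call a row *active* if it has the color of $i_0$, and a column active if it has the color of $j_0$. Nonroots are active independently with probability $1/s$. With high probability, each set of type 1 has at most $t$ earlier active neighbors. For each set of type 2, each of the following has size at most $t/3$:

- the active part of $I^+$;
- the set of active loose neighbors of any vertex of $I$;
- the set $I_0$ of active vertices of $I$ that have an active loose neighbor.

All but the last bound follow directly from Chernoff's inequality. For the last, expose the colors outside $I$ first. Apart from the roots' contribution, the number of loose edges with an active outer end is a sum of independent terms at most $4s$, with mean at most $4s$. It is thus $O(s\log n)$ with high probability. Exposing the colors in $I$ then gives $|I_0|=O(\log n)$.

Put $\hat p_w=p_w/\sqrt D$. With high probability, $|\langle\hat p_w,\hat p_{w'}\rangle|\le1/(3t^2)$ for all $w\ne w'$. By the *weight* of a linear combination we mean the sum of the absolute values of its coefficients. Any family of at most $t$ vectors $\hat p_w$ has a dual basis $p_w^*$ in its span. By the Neumann series for the inverse Gram matrix, each dual vector has weight at most 2.

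We assign a vector $x_w\in\mathbb R^D$ to each active vertex. It will be a combination of weight at most 1 of the vectors $\hat p$ of placed vertices. We maintain
$$\langle x_i,\hat p_j\rangle=\langle x_j,\hat p_i\rangle \tag{7}$$
on all edges of $F$ between placed active vertices. Start with $x_{i_0}=\hat p_{j_0}$ and $x_{j_0}=0$.

If a new vertex $w$ has at most $t$ placed active neighbors $w'$, use their dual basis to set
$$x_w=\sum_{w'}\langle x_{w'},\hat p_w\rangle\,p^*_{w'}.$$
This satisfies (7) and has weight at most $2t/(3t^2)\le1$. It handles sets of type 1 and, one at a time, the vertices of $I_0$.

The remaining active vertices of a set of type 2 are placed together. Their placed active neighbors lie in the set $\Lambda$ formed by $I_0$ and the active part of $I^+$. We have $|\Lambda|\le t$, and $F[\Lambda]$ is complete bipartite. Take dual bases separately for the rows and the columns of $\Lambda$. With $i$ and $j$ ranging over these rows and columns, define
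$$\Phi=\sum_ip_i^*x_i^{\mathsf T}+\sum_jx_j(p_j^*)^{\mathsf T}-\sum_{i,j}\langle x_i,\hat p_j\rangle\,p_i^*(p_j^*)^{\mathsf T}.$$
By (7), $x_i=\Phi^{\mathsf T}\hat p_i$ and $x_j=\Phi\hat p_j$ on $\Lambda$. Define the new vectors by the same two formulas, which preserves (7). The matrix $\Phi$ is a combination of products $\hat p_w\hat p_{w'}^{\mathsf T}$ of previously placed vertices, with weight at most $2t+t^2\le3t^2$. So the new vectors have weight at most 1.

Finally, put $x_i$ in block $(i,\chi(j_0))$ for active rows and $x_j$ in block $(j,\chi(i_0))$ for active columns. Set all other blocks to zero. A cell with an inactive endpoint meets only zero blocks, and (6) follows. □

**Lemma 7 (Recovery).** Suppose the tags are distinct. With high probability, each stage outputs only true records with their correct values. It outputs every record $e$ of the stage for which some $x$ satisfies (6), with $F$ the mask of the advancing records.

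*Proof:* First suppose all tests (3) answer correctly. This ideal run is independent of the vectors $\pi_e$. Let $R$ be the set of records of the stage that it has not yet output, and put $A_e=Qa_ea_e^{\mathsf T}Q$. We maintain
$$\sum_{e\in R}A_e\preceq\lambda I, \tag{8}$$
which holds initially.

We use the matrix Bernstein inequality [22]. For independent centered symmetric $d\times d$ matrices $X_e$ with $\|X_e\|\le B$ and $\|\sum\mathbb EX_e^2\|\le\sigma^2$, it states that
$$\Pr\Big[\big\|\textstyle\sum X_e\big\|\ge y\Big]\le2d\exp\big(-y^2/(2\sigma^2+2By/3)\big).$$
The levels of the current phase are independent of $Q$ and $R$.

When class $\ell$ is processed, the subtraction leaves exactly the records
$$R_\ell=\{e\in R:\ell(e)\ge\ell,\ L(e)\ge\ell\}.$$
Indeed, a record of smaller class and level at least $\ell$ has already been found. With high probability,
$$\sum_{e\in R_\ell}A_e\preceq2\lambda2^{-\ell}I. \tag{9}$$
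For $\ell=0$ this follows from (8). For $\ell\ge\ell_0$, apply Bernstein with $y=\lambda2^{-\ell}$, $B=\gamma y$ and $\sigma^2=\gamma y^2$.

A second application, with $B=\gamma\lambda$ and $\sigma^2=\gamma\lambda^2$, gives
$$\Big\|\sum_{e\in R,\ \ell_0\le\ell(e)\le\ell_1}\big(1-2^{\ell(e)}\mathbf 1[L(e)\ge\ell(e)]\big)A_e\Big\|\le\lambda/4$$
with high probability. The matrices $A_e$ of the found records in this sum vanish on the range of the new projection. Records of class above $\ell_1$ contribute at most $\gamma\lambda\le\lambda/4$ in total, and records of class 0 leave $R$. So (8) holds with $\lambda$ halved.

Now consider a test of a possible record $e$ of class $\ell$. We have $\|Qa_e\|^2>\gamma\lambda2^{-\ell-\ell_0}$. The left side of (3) equals $m\|Qa_e\|^2\mathbf 1[e\in R_\ell]$ plus an error. Given $\pi_e$, the error is a weighted sum of independent signs. By (9), its squared coefficients total at most $2m\lambda2^{-\ell}\|Qa_e\|^2$.

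Hoeffding's inequality bounds the probability of a wrong answer by $2\exp(-m\gamma2^{-\ell_0}/16)$. The same bound holds for the bit tests. There are polynomially many tests, so with high probability the actual run equals the ideal run.

At the end of the stage, $\lambda\le D/(2n)$. The projection was reduced only by advancing records, so a vector $x$ as in the statement lies in its range. If $e$ were still in $R$, then (8) would give $D\le\lambda n\le D/2$. □

**Theorem 3 (Decoder-independent aggregation).** Each upload has $s(T+N)(b+1)\log^{O(1)}n$ bits, and decoding takes time polynomial in $n$. For every pooled mask $\Omega$, with probability at least $1-1/n$, the server obtains a mask $H$ and its readings such that $H\subseteq\Omega\subseteq\operatorname{cl}(H)$. On this one event, the following hold for every model and almost every $z$.

1) If $s\ge C(r+\sqrt P)\log n$, then $H$ locally determines $\Omega$.

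2) If $s\ge C(r^2+P)$ and the model is two-tower, then $H$ determines $\Omega$.

*Proof:* There are $O((b+1)\log^3n)$ matrices (2). Each has $m(T+N)sD$ integer entries of magnitude at most $n$. Decoding performs exact rational linear algebra on at most $n^6$ possible records. This proves the cost bounds.

Except with probability $O(n^{-2})$, the tags are distinct and no record advances from the last stage. Let $\Omega_\kappa$ be the mask of stage $\kappa$. These masks are independent of $\chi$ and the $p_w$. We may therefore apply Lemma 6 to $F=\operatorname{cl}(\Omega_{\kappa+1})$ and every cell of $\Omega_\kappa$ outside it. Lemma 7 then gives
$$\Omega_\kappa\subseteq H\cup\operatorname{cl}(\Omega_{\kappa+1}).$$
Downward induction yields $\Omega\subseteq\operatorname{cl}(H)$.

For part 1, Lemma 4 shows that the cells spanned by $H$ form a closed mask. This mask therefore contains $\Omega$.

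For part 2, a solid graph is $s/2$-connected. Indeed, a smaller vertex cut would leave two sides of size at least $2s$ by the degree condition, contrary to (1). The degree condition also gives a matching of size at least $s$. So Theorem 2 applies to each of the finitely many solid masks. For almost every $z$ and every $\tilde z$, the cells where $Y(\tilde z)=Y(z)$ thus form a closed mask. If it contains $H$, it contains $\Omega$. □

## VI. Tightness and Limitations

### A. Connectivity

Take the bilinear model $f=\langle u,v\rangle$ with $r\ge2$, and join two large complete blocks by $r^2-1$ disjoint cells. This mask is $(r^2-1)$-connected. Each block has an $r^2$-dimensional flex space, so the mask has at least $r^2+1$ independent flexes. The full grid has only $r^2$. Hence the order $r^2$ in Theorems 1 and 2 is optimal, as is already known from [8].

### B. Matching Size

For any $h\ge1$ and $N\ge T>h$, take $r=1$ and
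$$f(\theta,u,v)=\sum_{\alpha=0}^{T-1}\sum_{\beta=0}^{h}\theta_{\alpha\beta}u^\alpha v^\beta.$$
Each row can then be an arbitrary polynomial in $v$ of degree at most $h$. Observe $h$ cells in one row and all cells in the others. This mask is $h$-connected and has a matching of size $P/(h+1)$, yet that row is undetermined. For fixed connectivity, the matching threshold must therefore grow linearly with $P$.

### C. Upload Size

Let $T\ge N\ge2r$. In the bilinear model, a mask with exactly $r$ cells per row has independent Jacobian rows, so no proper submask locally determines it. A protocol with the guarantee of Theorem 3 must return the whole mask and its values. There are $\binom Nr^T2^{brT}$ such inputs, so constant success probability requires $\Omega(r(T+N)(b+1))$ bits. Part 1 is thus optimal up to logarithmic factors when $P=O(r^2)$, which includes every frozen decoder. We do not prove optimality for larger $P$ or for part 2.

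### D. Scope

The determination results concern exact values. The protocol transports $b$-bit readings unchanged, but we prove no stability under noise or rounding. It extracts $H$ efficiently and does not fit the model. Global uniqueness is proved only for two-tower models, and recurrent coupling between time slots, as used in [1], is outside Definition 1.

The protocol is compatible with secure aggregation [23], and the distribution of the sum does not depend on which client holds which reading. The server does learn the cells of $H$, so the protocol is not differentially private.

## VII. Conclusion

For generic analytic models with exact readings, local identifiability needs the same order of connectivity as low-rank completion with the same code length, provided the mask has a matching proportional to the number of decoder parameters. For two-tower models the same is true of global uniqueness. A single sum of uploads, computed without the decoder, preserves these completions under any observation pattern. Stability under noise and the optimal dependence of the upload size on $P$ remain open.
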